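# Balanced Off-Policy Evaluation for Deterministic Pricing: Marginal Overlap Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation for personalized pricing when the logging policy may be deterministic. The convergence guarantees for balanced estimators assume overlap, which such a policy violates. We show that they survive under a much weaker condition. Suppose that, at each price, the unknown part of revenue is a sum of arbitrary functions of at most $k$ features, and that the features are independent given a latent variable. It then suffices that each price remains likely after conditioning on that variable and on a bounded number of features. On a finite price ladder, the balanced estimator of Elmachtoub, Gupta and Zhao (2023) evaluates every target policy with mean squared error $O(1/n)$, even if the target agrees with the logging policy on no customer. The main tool is a new transfer inequality for functions of bounded interaction order. Its constant depends on neither the number of features nor their distributions. This constant is exponential in a power of the inverse overlap level, which we prove is unavoidable. It is polynomial for a class of policies that includes score-based pricing.

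## 1 INTRODUCTION

A firm that personalizes prices would like to know what a new policy will earn before deploying it (Ban and Keskin, 2021; Biggs et al., 2021). Its records contain customer features, offered prices and purchase decisions. Inverse propensity and doubly robust methods (Dudík et al., 2011) reweight these records. They require *overlap*: any price that the new policy offers to a customer must have had a chance of being offered to that same customer. Firms usually compute prices from features by a fixed rule, so overlap fails. Even for randomized policies, strict overlap is very restrictive when there are many features (D'Amour et al., 2021).

Elmachtoub et al. (2023), following Kallus (2018), address this difficulty with weights that minimize a worst-case error over a ball in a reproducing kernel Hilbert space (RKHS). Their estimator is defined for deterministic logs and does well empirically. Their convergence theorems, however, compare it with inverse propensity weights and therefore assume overlap. They leave open when the estimator is accurate in the setting for which it was designed.

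Without overlap, one can restrict the policy class (Sachdeva et al., 2020), settle for bounds (Khan et al., 2024), or assume that the treatment effect does not depend on the features (Zhang and Chen, 2025). It is also known that overlap can be replaced by continuity of the policy value with respect to the logged $L^2$ norm on the outcome class (Hirshberg and Wager, 2021; Bruns-Smith and Feller, 2022). Mou et al. (2023) express the minimax risk through a related variational problem. These results reduce the question to an inequality between the logged and target distributions. They do not say which deterministic policies satisfy it.

We prove this inequality under a condition on low-dimensional marginals. A policy can be a deterministic function of all the features while no small group of features rules out any price. We call this *marginal overlap*. If revenue has interactions of bounded order, marginal overlap yields square-integrable balancing weights for every target on a price ladder. The balanced estimator then converges at the parametric rate without modification. No smoothness in price is needed, and the inequality uses no smoothness in the features.

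The closest results are the transfer inequalities of Dong and Ma (2023) and Kalavasis et al. (2024). We go beyond them in three respects.

*(i)* Dong and Ma treat additive models. They assume a spectral condition on the logged distribution, or pairwise Gaussian features with a constant that grows with the dimension. We allow every fixed interaction order and obtain a dimension-free constant. In exchange we assume conditional independence.

*(ii)* Kalavasis et al. treat polynomials, using anti-concentration under log-concave laws (Carbery and Wright, 2001). On the Boolean cube they require the *error function* to have small influences, in order to apply the invariance principle (Mossel et al., 2010). We place the condition on the *logging policy*, and allow arbitrary component functions and feature distributions.

*(iii)* We show that this generality changes the answer. With rare features, such as indicators of past orders, the variance of every estimator can be exponential in a power of the inverse overlap level.

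A recent preprint (arXiv:2612.15032) also uses low-dimensional overlap, but for blocks of a multivariate treatment rather than for subsets of the features.

**Paper Outline:** Section 2 gives the model and Section 3 recalls the balanced estimators. Section 4 defines marginal overlap. Section 5 states the transfer inequality, the convergence guarantees and the lower bounds. Section 6 concludes. Proofs are in the appendices.

## 2 NOTATION AND MODEL

A customer has features $X=(X_1,\dots,X_m)$, where each $X_j$ takes values in an arbitrary standard Borel space. For $S\subseteq[m]$ we write $X_S=(X_j)_{j\in S}$.

Prices lie in $(0,\bar p]$. The logging and target policies have densities $g_0(p,x)$ and $g_1(p,x)$ with respect to a finite measure $\lambda$ on prices, and we assume $g_0\le1$. Let
$$\chi:=\mathbb E\int g_1(p,X)^2\,\lambda(dp)<\infty,\qquad \mathcal P_1:=\{p:\mathbb E\,g_1(p,X)>0\}.$$
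The main case is a finite *price ladder* with counting measure. There $\chi\le 1$ for every target, and both policies may be deterministic. Another case is a price drawn uniformly from a band of width $h$ around a personalized center. If $\lambda$ is Lebesgue measure divided by $h$, then $\chi=1$ for every target of the same form, however far its bands lie from the logged ones.

We observe i.i.d. customers $X^{(1)},\dots,X^{(n)}$, with
$$P_i\sim g_0(\cdot,X^{(i)}),\qquad D_i\sim\mathrm{Bernoulli}\big(d(X^{(i)},P_i)\big),\qquad P_{n+i}\sim g_1(\cdot,X^{(i)}).$$
Given $X^{(i)}$, the target price $P_{n+i}$ is independent of $(P_i,D_i)$. Put $Z_i=(X^{(i)},P_i)$ and $Z_{n+i}=(X^{(i)},P_{n+i})$. With $r(x,p)=p\,d(x,p)$, the quantity to be estimated is
$$\mathcal R:=\frac1n\sum_{i=1}^n r(Z_{n+i}).$$
As in Elmachtoub et al. (2023), we write $r=\hat r+\Delta$, where $\hat r$ is a known reference with $0\le\hat r(x,p)\le p$.

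**Definition 1 (Interaction Order).** A function has *order $k$* if it can be written as $f(x)=\sum_{|S|\le k}\varphi_S(x_S)$ with measurable real-valued $\varphi_S$.

Additive models have order one. Sums of trees of depth $k$ have order $k$.

**Assumption 1 (Perturbation Has Bounded Order).** $\Delta$ belongs to a separable RKHS $\mathcal H$ with a measurable kernel satisfying $K(z,z)\le\kappa$. For every $f\in\mathcal H$ and every $p$, the function $f(\cdot,p)$ has order $k$.

For example, $K$ may be an average over $|S|\le k$ of Gaussian kernels in $(x_S,p)$, in which case $\kappa=1$. We write $\Gamma=\|\Delta\|_{\mathcal H}$. The reference $\hat r$ need not have bounded order.

## 3 PROPERTIES OF BALANCED REVENUE ESTIMATORS

Consider the estimator
$$\hat{\mathcal R}(w):=\frac1n\sum_{i=1}^n w_i\big(P_iD_i-\hat r(Z_i)\big)+\frac1n\sum_{i=1}^n\hat r(Z_{n+i}),$$
with weights that depend only on $Z_1,\dots,Z_{2n}$. Given these points, its bias and variance are
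$$\mathrm{Bias}(w,r)=\frac1n\sum_{i=1}^n\big(w_i\Delta(Z_i)-\Delta(Z_{n+i})\big),\qquad \mathrm{Var}(w,r)=\frac1{n^2}\sum_{i=1}^n w_i^2\,r(Z_i)\big(P_i-r(Z_i)\big).$$
Let $\mathrm{MSE}=\mathrm{Bias}^2+\mathrm{Var}$. For $\ell=\log(1/\epsilon)$, let
$$\mathrm{Bern}(w,r)=\mathrm{Bias}(w,r)+\sqrt{2\ell\,\mathrm{Var}(w,r)}+\frac{\ell}{3n}\max_{i\le n}|w_i|P_i .$$
Bernstein's inequality gives $\mathcal R\ge\hat{\mathcal R}(w)-\mathrm{Bern}(w,r)$ with probability at least $1-\epsilon$.

Fix $\hat\Gamma>0$. Call $r'$ *plausible* if $\|r'-\hat r\|_{\mathcal H}\le\hat\Gamma$ and $0\le r'(Z_i)\le P_i$ for all $i\le2n$. The weights $w^{MSE}$ and $w^B$ of Elmachtoub et al. (2023) minimize the worst case over plausible $r'$ of $\mathrm{MSE}(w,r')$ and $\mathrm{Bern}(w,r')$, respectively. We take $\hat r$, $\hat\Gamma$ and $K$ to be fixed in advance.

The next lemma is the standard duality argument. It supplies a substitute for inverse propensity weights. (See Appendix A for proof.)

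**Lemma 1 (Population Weights).** *Suppose that for every $p\in\mathcal P_1$ and every square-integrable $f$ of order $k$,*
$$\mathbb E f(X)^2\le\Lambda\,\mathbb E\big[g_0(p,X)f(X)^2\big].\tag{1}$$
*Under Assumption 1, there is a function $w^*$ with $\mathbb E\,w^*(Z_1)^2\le\Lambda\chi$ such that $\mathbb E[w^*(Z_1)f(Z_1)]=\mathbb E f(Z_{n+1})$ for all $f\in\mathcal H$.*

For a deterministic policy, (1) says that a function of order $k$ that is small on the customers who were offered $p$ is small on the whole population.

## 4 MARGINAL OVERLAP

Let $X^+,X^-$ be independent copies of $X$. For a sign vector $\sigma$, let $X^\sigma$ be the vector with coordinates $X_j^{\sigma_j}$.

**Definition 2 (Marginal and Stable Overlap).** Let $g$ take values in $[0,1]$, and suppose first that $X$ has independent coordinates. We say that $g$ has *marginal overlap* of depth $L$ and level $\alpha$ if
$$\mathbb E[g(X)\mid X_S]\ge\alpha\quad\text{a.s., for all }|S|\le L .$$
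It has *stable overlap* of depth $L$ and level $\alpha$ if
$$\mathbb E\Big[\min_{\sigma_S} g(X_S^\sigma,X_{S^c})\,\Big|\,X^+_S,X_S^-\Big]\ge\alpha\quad\text{a.s., for all }|S|\le L .$$
For general $X$, each property means that the law of $X$ is a mixture of product laws under each of which the property holds.

Stable overlap implies marginal overlap. It asks that the price be offered for a whole cube of values of $X_S$ at once, and resembles the fatness condition of Fotakis et al. (2020).

**Remark 1 (Relation to Strict Overlap).** The mixing variable may be a market segment or a common factor, and the estimator does not need to know it. Every law is a mixture of point masses, which are product laws. Hence strict overlap, $g\ge\alpha$, implies both conditions at every depth, for arbitrarily dependent features.

**Remark 2 (Score-Based Pricing).** Suppose a firm offers $p$ exactly when a score $\sum_j h_j(X_j)$ falls in an interval $I_p$. Assume the terms are independent and centered, with total variance one and $|h_j|\le b$. Assume also that $I_p$ has standard normal mass at least $2\alpha$.

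If the score lies in $I_p$ at distance more than $2Lb$ from its endpoints, then no change to $L\geq 1$ features alters the price. By the Berry–Esseen theorem this has probability at least $2\alpha-3Lb$. So this deterministic policy has stable overlap of depth $L$ and level $\alpha$ once $b\le\alpha/(3L)$. Small examples exist too: a majority vote of seven fair binary features has stable overlap of depth $2$ and level $3/16$.

## 5 THEORETICAL RESULTS

### 5.1 Transfer Inequality

Our main result is the following. (See Appendices B–D for proof.)

**Theorem 1 (Transfer Inequality).** *For every $k$ there is a constant $A$, depending only on $k$, with the following property. Let $0<\alpha\le1/2$, and suppose that either*

*(a) $g$ has marginal overlap of level $\alpha$ and depth at least $\alpha^{-A}$, and $\Lambda=\exp(\alpha^{-A})$; or*

*(b) $g$ has stable overlap of level $\alpha$ and depth $2k$, and $\Lambda=\alpha^{-A}$.*

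*Then every square-integrable $f$ of order $k$ satisfies*
$$\mathbb E f(X)^2\le\Lambda\,\mathbb E\big[g(X)f(X)^2\big].$$

Neither the depth nor $\Lambda$ depends on $m$, on the feature spaces, or on the feature distributions.

The difficulty is that $f$ can be large for different reasons. It may be a sum of many small terms, it may depend on a few fixed features, or its norm may come from very rare combinations of values. For uniform binary features, the third case does not arise, and regularity lemmas separate the first two (Diakonikolas et al., 2014; Meka et al., 2016). Those lemmas rest on hypercontractivity, which is unavailable here.

We instead find small random sets of feature values, called cores, that make the top-order part of $f$ large with constant conditional probability. Conditioning on many disjoint cores makes $f$ anti-concentrated, while marginal overlap keeps the price likely. Orthogonality then removes the conditioning.

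### 5.2 Mean Squared Error and Bernstein Bound

**Assumption 2 (Marginal Overlap).** For some $\alpha\le 1/2$, either condition (a) of Theorem 1 holds for all the functions $g_0(p,\cdot)$ with $p\in\mathcal P_1$, or condition (b) does. We write $\Lambda$ for the corresponding constant.

Both convergence theorems of Elmachtoub et al. (2023) now hold without their overlap assumption. (See Appendix A for proof.)

**Theorem 2 (Convergence Without Overlap).** *Let $\rho=\max(1,\Gamma/\hat\Gamma)$. Under Assumptions 1 and 2, for every $n$,*
$$\mathbb E\big(\hat{\mathcal R}(w^{MSE})-\mathcal R\big)^2\le\rho^2\,\big(2\kappa\hat\Gamma^2+\bar p^2\big)\,\frac{1+\Lambda\chi}{n},$$
$$\mathbb E\max\big(0,\mathrm{Bern}(w^B,r)\big)\le\rho\,\big(\sqrt{2\kappa}\,\hat\Gamma+(1+\ell)\bar p\big)\sqrt{\frac{1+\Lambda\chi}{n}} .$$

If the overlap condition holds at every rung of a ladder, these bounds hold for every target with $\chi$ replaced by one. This includes targets that change the price of every customer. The estimator uses no knowledge of $g_0$, $\alpha$ or $\Gamma$.

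Theorem 1 also covers nonlinear links, such as logistic additive models and boosted trees.

**Corollary 1 (Fitted Demand Models).** *Suppose $d=\psi\circ f$, where $\psi$ is $1$-Lipschitz. Let $f$ and a fitted model $\hat f$ be square-integrable and of order $k$ at each price, and let $\varepsilon^2=\mathbb E(\hat f-f)(Z_1)^2$ be the error on the logged distribution. Under Assumption 2, the expected target revenue computed from $\psi\circ\hat f$ has error at most $\bar p\sqrt{\Lambda\chi}\,\varepsilon$. If the condition holds at every rung of a ladder, the policy that is optimal for $\psi\circ\hat f$ earns within $2\bar p\sqrt\Lambda\,\varepsilon$ of the best personalized policy.*

**Remark 3 (Negative Weights Are Needed).** Elmachtoub et al. (2023) drop the simplex constraint of Kallus (2018), and Theorem 2 depends on this choice. Let $X$ be uniform on $\{\pm1\}^m$ with $m$ odd. Let the logging policy offer $p$ when $\sum_jX_j>0$, and let the target always offer $p$. Consider the function equal to $\sum_jx_j-1$ at price $p$ and zero at other prices. It is nonnegative on the logs and has target mean $-1$, so nonnegative weights cannot balance it.

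### 5.3 Lower Bounds

We now take two prices $\{1/2,1\}$, independent binary features, and $\hat r(x,p)=p/2$. Let $\mathcal H$ be the finite-dimensional space of all functions that have order $k$ at each price, with any Hilbert norm. The minimax risk is over all estimators and all valid revenue functions with $\|\Delta\|_{\mathcal H}\le1$. (See Appendix E for proof.)

**Theorem 3 (Limits of Marginal Overlap).** *There is $c>0$, depending only on $k$, such that for all small $\alpha$, each of the following holds for some feature distribution and some deterministic logging and target policies.*

*i) For $k=1$, both prices have marginal overlap of level $\alpha$ and depth at least $c/\alpha$, yet the minimax risk does not tend to zero.*

*ii) For $k=2$ and any prescribed depth, both prices have marginal overlap of level $\alpha$, yet the minimax risk is at least $\exp(\alpha^{-1/25})/n$ for all large $n$.*

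*iii) For any $k$ and any prescribed depth, both prices have stable overlap of level $\alpha$, yet the minimax risk is at least $c\,\alpha^{-(2k+1)}/n$ for all large $n$.*

Thus, apart from the value of $A$, the three quantitative features of Theorem 1 are necessary: the polynomial depth in (a), the exponential constant in (a) for $k\ge2$, and the polynomial constant in (b).

**Remark 4 (Role of the Remaining Assumptions).** Some restriction on dependence is needed. Let $m$ be large and even, let $X$ be uniform on $\{x\in\{\pm1\}^m:\sum_jx_j\in\{0,2\}\}$, and let the sum determine the price. Each price has probability close to $1/2$ given any few features, yet $\sum_jx_j$ vanishes wherever the first price is offered.

Deterministic prices on a continuum must also be excluded. If the logged price equals an additive score, then price minus score has order one and vanishes on the logs.

## 6 CONCLUSION

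When revenue has bounded interaction order and the features are conditionally independent, off-policy evaluation does not require that any individual customer could have received a different price. It is enough that no small group of features rules a price out. Under this condition the balanced estimator attains the parametric rate from deterministic logs.

Our constants are large, and we make no empirical claims. We have not determined the best exponent in Theorem 1(b), which is at least $2k+1$. Another open question is how far conditional independence can be relaxed.

## A Proofs of Lemma 1, Theorem 2 and Corollary 1

*Proof of Lemma 1.* Let $f(\cdot,p)$ be square-integrable and of order $k$ for each $p$. By Cauchy–Schwarz and (1),
$$\mathbb E|f(Z_{n+1})|\le\Big(\chi\int_{\mathcal P_1}\mathbb E f(X,p)^2\,\lambda(dp)\Big)^{1/2}\le\big(\Lambda\chi\,\mathbb E f(Z_1)^2\big)^{1/2}.\tag{2}$$
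So $f\mapsto\mathbb E f(Z_{n+1})$ is a well-defined functional of norm at most $\sqrt{\Lambda\chi}$ on the image of $\mathcal H$ in $L^2$ of the logged distribution. Let $w^*$ be its Riesz representer in the closure of that image. ∎

*Proof of Corollary 1.* Theorem 1 gives (1). Apply (2) to $\hat f-f$ and use the Lipschitz property of $\psi$. For the last claim, apply the resulting bound to the fitted optimal policy and to the true optimal policy. ∎

*Proof of Theorem 2.* We follow the comparison argument of Elmachtoub et al. (2023), with $w_i^*=w^*(Z_i)$ in place of inverse propensity weights. Put $W=1+\Lambda\chi$.

The elements $\xi_i=w_i^*K(Z_i,\cdot)-K(Z_{n+i},\cdot)$ of $\mathcal H$ are i.i.d. They have mean zero by Lemma 1, and $\mathbb E\|\xi_i\|_{\mathcal H}^2\le2\kappa W$. Their average therefore satisfies $\mathbb E\|\bar\xi\|_{\mathcal H}^2\le2\kappa W/n$. For every plausible $r'$,
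$$|\mathrm{Bias}(w^*,r')|\le\hat\Gamma\|\bar\xi\|_{\mathcal H},\qquad\mathrm{Var}(w^*,r')\le\frac{\bar p^2}{4n^2}\sum_i (w_i^*)^2 .$$
Also $\max_i|w_i^*|^2\le\sum_i(w^*_i)^2$, and this sum has mean at most $nW$. Using $\sqrt{\ell/2}+\ell/3\le1+\ell$, the expected worst-case objectives at $w^*$ obey the two stated bounds with $\rho=1$. The minimizers $w^{MSE}$ and $w^B$ do at least as well.

Finally, $r'=\hat r+\Delta/\rho$ is plausible, and satisfies $r\le\rho r'$ and $p-r\le\rho(p-r')$. Hence, for every $w$,
$$\mathrm{MSE}(w,r)\le\rho^2\,\mathrm{MSE}(w,r'),\qquad\mathrm{Bern}(w,r)\le\rho\,\mathrm{Bern}(w,r').$$
The worst-case Bernstein objective is nonnegative because $\hat r$ is plausible. Both bounds follow. ∎

## B Preliminaries for Theorem 1

It suffices to prove Theorem 1 for a product law and integrate over the mixture. So in Appendices B–D the features are independent. The letters $c,C$ denote positive constants that depend only on $k$.

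Let $Y_j=(X_j^+,X_j^-)$, and let $\sigma$ be an independent uniform sign vector. Then $X^\sigma$ has the law of $X$. Write $\sigma^S=\prod_{j\in S}\sigma_j$.

Let $f=\sum_{|S|\le k}\varphi_S$ with $k\ge1$. Given $Y$, the function $F(\sigma)=f(X^\sigma)$ is a multilinear polynomial of degree at most $k$. For $|S|=k$, its coefficient on $\sigma^S$ is
$$a_S=2^{-k}\sum_{\sigma_S}\sigma^S\varphi_S(X^\sigma_S),$$
which depends only on $Y_S$. Define
$$V(G)=\sum_{S\subseteq G,\ |S|=k}a_S^2,\qquad V=V([m]),$$
$$b_t(x)=g(x)\mathbf 1\{|f(x)|>t\},\qquad \bar b_t(Y)=\mathbb E_\sigma\, b_t(X^\sigma).$$
Note that $0\le\bar b_t\le1$ and $\mathbb E\bar b_t=\mathbb E b_t$. Sums of $a_S$ always range over sets of size $k$.

We use three known facts. The first two are in O'Donnell (2014, Chapters 8 and 9).

**Hoeffding decomposition.** A square-integrable $h(Y)$ is the orthogonal sum of the components $h_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\mathbb E[h\mid Y_{T'}]$, and $\mathbb E[h\mid Y_T]=\sum_{T'\subseteq T}h_{T'}$. Thus $\mathbb E[h\mid Y_T]^2\le2^{|T|}\sum_{T'\subseteq[m]}h_{T'}^2$. For $0\le h\le1$, Markov's inequality gives
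$$\mathbb P\Big(\max_{|T|\le u}\mathbb E[h\mid Y_T]\ge\delta\Big)\le2^u\delta^{-2}\,\mathbb Eh.\tag{3}$$

**Bonami's lemma.** A polynomial $Q$ of degree at most $k$ in uniform signs satisfies $\mathbb EQ^4\le9^k(\mathbb EQ^2)^2$. By the Paley–Zygmund inequality,
$$\mathbb P\big(Q^2\ge\tfrac12\mathbb EQ^2\big)\ge9^{-k}/4.\tag{4}$$

**Polynomial Littlewood–Offord inequality.** Suppose a multilinear polynomial of degree $k$ in uniform signs has $u\ge2$ monomials of degree $k$ on disjoint sets of variables, each with coefficient at least one in absolute value. Then it lies in any given interval of length one with probability at most $Cu^{-1/3}$. This follows from Meka et al. (2016, Theorem 1.6).

Set $\gamma=2^{-k-2}$ and $\eta_0=\gamma\,9^{-k}/4$.

**Lemma 2 (Small Balls).** *Let $G_1,\dots,G_N$ be disjoint, and suppose $\mathbb P(V(G_l)>s/2)\ge\gamma$ for every $l$. Then $\mathbb P(|F|\le c\sqrt s)\le CN^{-1/3}$. The same holds with all probabilities conditioned on a value of $Y_T$, for any fixed $T$.*

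*Proof.* We use only the independence of the $Y_j$, which conditioning on $Y_T$ preserves. Give each $j\in G_l$ an independent uniform color $i(j)\in[k]$. Generate $\sigma$ as $\sigma_j=\sigma'_j\,\omega_{l,i(j)}$ for $j\in G_l$, and as $\sigma_j=\sigma'_j$ outside the groups, where $\sigma'$ and $\omega$ are independent uniform signs.

As a multilinear polynomial in $\omega$, $F$ has degree at most $k$. Its coefficient on $\prod_{i=1}^k\omega_{l,i}$ is $B_l=\sum a_S(\sigma')^S$, where the sum is over those $S\subseteq G_l$ that receive all $k$ colors.

Each $S$ receives all colors with probability $q=k!/k^k$. So with probability at least $q/2$, these sets carry a fraction at least $q/2$ of $V(G_l)$. By (4), $B_l^2\ge qs/8$ with probability at least $c$. These events are independent across $l$. By Chebyshev's inequality, at least $cN/2$ of them occur except with probability $C/N$. Now condition on everything except $\omega$, and apply the Littlewood–Offord inequality to $F/\sqrt{qs/8}$. ∎

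We fix an integer $N\le C\alpha^{-3}$ for which the bound in Lemma 2 is at most $\alpha/2$, and put $\tau=1/(8kN^{k+1})$.

**Lemma 3 (Splitting).** *Let $(\pi_S)$ be a probability vector on sets of size $k$, with degrees $\sum_{S\ni j}\pi_S\le\tau$ for all $j$. Then there are disjoint $G_1,\dots,G_N$ with $\sum_{S\subseteq G_l}\pi_S\ge N^{-k}/2$ for all $l$.*

*Proof.* Assign the coordinates to groups uniformly and independently. The weight of a group has mean $N^{-k}$. Only intersecting pairs of sets contribute to its variance, which is therefore at most $k\tau N^{-k}$. By Chebyshev's inequality and a union bound, some group fails with probability at most $4k\tau N^{k+1}=1/2$. ∎

We next define cores. The recursive truncation is modeled on the theory of U-statistics (Latała and Zinn, 2000; Giné et al., 2000). Explaining an event by a few coordinate values is also the idea behind Bourgain's appendix to Friedgut (1999).

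Fix $s>0$. By downward induction on $|T|\le k$, define for $S\supseteq T$ with $|S|=k$
$$v_S^T=a_S^2\,\mathbf 1\{\text{no }T'\text{ with }T\subsetneq T'\subseteq S\text{ is an }s\text{-core}\},\qquad\mu_T=\sum_{S\supseteq T}\mathbb E[v_S^T\mid Y_T],$$
and call $T$ an *$s$-core* if $\mu_T>s$. Whether $T$ is a core depends only on $Y_T$, and $v_S^T$ depends only on $Y_S$. For $|T|=k$ we have $\mu_T=a_T^2$. For $|T|<k$ we have $v_S^T\le s$, so all these quantities are finite.

**Lemma 4 (Cores).**

*i) $\mathbb E[V\mathbf 1\{\text{there is no }s\text{-core}\}]\le s$.*

*ii) Let $\mathcal S$ be a fixed family of $k$-sets containing $T$. Almost surely on the event $\sum_{S\in\mathcal S}\mathbb E[v_S^T\mid Y_T]>s$,*
$$\mathbb P\Big(\sum_{S\in\mathcal S}a_S^2>s/2\ \Big|\ Y_T\Big)\ge\gamma .$$
*In particular, this holds when $T$ is an $s$-core and $\mathcal S$ consists of all $k$-sets containing $T$.*

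*Proof.* i) If $\emptyset$ is a core, the event is empty. Otherwise, on that event $V=\sum_Sv_S^\emptyset$, and this sum has mean $\mu_\emptyset\le s$.

ii) Condition on $Y_T$. Let $H=\sum_{S\in\mathcal S}v_S^T$ have mean $\mu>s$, and expand $\mathbb EH^2$ over pairs $S,S'$. Pairs with $S\cap S'=T$ are independent and contribute at most $\mu^2$ in total.

Now fix $S$ and $T\subsetneq T'\subseteq S$. If $S\cap S'=T'$, then $v_{S'}^T\le v_{S'}^{T'}\mathbf 1\{T'\text{ is not a core}\}$. Hence
$$\sum_{S':\,S\cap S'=T'}\mathbb E[v_{S'}^T\mid Y_S]\le\mu_{T'}\mathbf 1\{T'\text{ is not a core}\}\le s .$$
There are at most $2^k-1$ choices of $T'$, so $\mathbb EH^2\le\mu^2+(2^k-1)s\mu\le2^k\mu^2$. The Paley–Zygmund inequality gives $\mathbb P(H>\mu/2)\ge\gamma$. ∎

## C Transfer in Probability

We first prove a version of Theorem 1 that involves no moments.

**Proposition 1.** *Let $f$ have order $k$, let $0<\eta\le1/2$, and suppose $\mathbb P(|f|>1)\ge\eta$. Then*
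$$\mathbb Eb_\delta\ge\delta\qquad\text{for }\delta=(\alpha\eta)^{e_k}$$
*in each of the following cases:*

*(a) $g$ has marginal overlap of level $\alpha$ and depth $L_k$. Here $L_k,e_k\le\alpha^{-C}$ depend only on $k$ and $\alpha$.*

*(b) $g$ has stable overlap of level $\alpha$ and depth $k$. Here $e_k$ depends only on $k$.*

*Proof.* We use induction on $k$, with $e_k$ nondecreasing in $k$. For $k=0$ the function is constant and $\mathbb Eb_\delta=\mathbb Eg\ge\alpha$, so $L_0=0$ and $e_0=1$ work. For $k\ge1$ put
$$\delta'=(\alpha\eta/4)^{e_{k-1}},\qquad\theta=4^{-k-4}\,\eta\,(\delta')^3 .$$
Call a set $J\subseteq[m]$ *admissible* if $|J|\le4k/\tau^2$ in case (a), or if $J=\emptyset$ in case (b). In case (a), let $L_k=\max(kN,\ L_{k-1}+4k/\tau^2)$.

**Step 1: the top order is negligible.** Suppose some admissible $J$ has $\mathbb P(V(J^c)>\theta)\le\theta$. Let $h=2^k\sum_{S\subseteq J^c}a_S$.

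Exchanging $X_j^+$ and $X_j^-$ flips the sign of $a_S$ exactly when $j\in S$. So $h$ has the law of $2^k\sum_{S\subseteq J^c}a_S\sigma^S$. Chebyshev's inequality, conditionally on $Y$, gives
$$\mathbb P(|h|>\delta'/4)\le\theta+4^{k+2}\theta/(\delta')^2\le\eta\delta'/8 .$$

Next, $2^ka_S$ equals $\varphi_S(X_S^+)$ plus terms that each involve at most $k-1$ coordinates of $X^+$. Therefore, given $(X^-,X_J^+)$, the function $f'=f(X^+)-h$ has order $k-1$ in $X^+_{J^c}$. For almost every value of $X_J^+$, the restriction of $g$ satisfies the hypothesis for order $k-1$.

We have $\mathbb P(|2f'|>1)\ge\eta/2$. So with probability at least $\eta/4$, this event has conditional probability at least $\eta/4$ given $(X^-,X^+_J)$. The induction hypothesis yields
$$\mathbb E\big[g(X^+)\mathbf 1\{|f'|>\delta'/2\}\big]\ge\eta\delta'/4 .$$
Removing the event $|h|>\delta'/4$ gives
$$\mathbb Eb_{\delta'/4}\ge\eta\delta'/8.\tag{5}$$

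From now on we assume that $\mathbb P(V(J^c)>\theta)>\theta$ for every admissible $J$.

**Step 2: case (a).** Let $\Phi(G)=\mathbb E\min(V(G)/\theta,1)$. For admissible $J$ we have $\Phi(J^c)>\theta$, and
$$\pi_S^J=\frac{\mathbf 1\{S\subseteq J^c\}}{\Phi(J^c)}\ \mathbb E\,\frac{a_S^2}{\max(V(J^c),\theta)}$$
is a probability vector. It satisfies
$$\sum_{S\subseteq G}\pi_S^J\le\Phi(G)/\theta\qquad\text{for every }G.\tag{6}$$

Start from $J_0=\emptyset$. Obtain $J_{u+1}$ from $J_u$ by adding all coordinates whose degree in $\pi^{J_u}$ exceeds $\tau/2$. The degrees sum to $k$, so each round adds at most $2k/\tau$ coordinates. Thus $J_u$ is admissible for $0\le u<2/\tau$.

Let $\pi$ be the average of these $2/\tau$ vectors. A coordinate has degree above $\tau/2$ in at most one of them, so its degree in $\pi$ is at most $\tau$. The vector $\pi$ also satisfies (6). Lemma 3 now gives disjoint groups $G_1,\dots,G_N$ with
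$$\Phi(G_l)\ge2\beta,\qquad\text{where }\beta=\theta N^{-k}/4 .$$

Put $s=\theta\beta$. Define $s$-cores separately inside each group, using only the sets $S\subseteq G_l$. By Lemma 4(i),
$$2\beta\le\Phi(G_l)\le\mathbb P(G_l\text{ has a core})+\beta .$$
The groups are independent, so with probability at least $\beta^N$ every group has a core.

Fix sets $T_l\subseteq G_l$ of size at most $k$, and let $T=\bigcup_lT_l$. On the event that every $T_l$ is a core of its group, Lemmas 4(ii) and 2 give $\mathbb P(|F|\le c\sqrt s\mid Y_T)\le\alpha/2$. Since $|T|\le kN\le L_k$, marginal overlap gives $\mathbb E[g(X^\sigma)\mid Y_T]\ge\alpha$. Hence $\mathbb E[\bar b_{c\sqrt s}\mid Y_T]\ge\alpha/2$ on that event.

With probability at least $\beta^N$ this happens for some $T$ with $|T|\le kN$. By (3),
$$\mathbb Eb_{c\sqrt s}\ge2^{-kN}\beta^N\alpha^2/4.\tag{7}$$

**Step 3: case (b).** Here $\mathbb P(V>\theta)>\theta$. Put $s=\tau\theta^2/2$ and consider $s$-cores in $[m]$.

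*Suppose first that a nonempty core exists with probability at least $\theta/2$.* Fix $T\ne\emptyset$ and a value of $Y_T$ for which $T$ is a core. Define
$$f^T(x_{T^c})=2^{-|T|}\sum_{\sigma_T}\sigma^Tf(X_T^\sigma,x_{T^c}),\qquad g^T(x_{T^c})=\min_{\sigma_T}g(X_T^\sigma,x_{T^c}).$$
The terms $\varphi_S$ with $S\not\supseteq T$ cancel, so $f^T$ has order $k-|T|$. Almost surely, $g^T$ has stable overlap of level $\alpha$ and depth $k-|T|$.

By Parseval's identity, $\mathbb E_\sigma f^T(X^\sigma_{T^c})^2\ge\sum_{S\supseteq T}a_S^2$. So Lemma 4(ii) and (4) give $\mathbb P(|f^T|>\sqrt s/2\mid Y_T)\ge\eta_0$. Let $\delta_0=(\alpha\eta_0)^{e_{k-1}}$ and $t=\delta_0\sqrt s/2$. The induction hypothesis gives
$$\mathbb E\big[g^T\mathbf 1\{|f^T|>t\}\mid Y_T\big]\ge\delta_0 .$$
If $|f^T|>t$, then $|f|>t$ for at least one $\sigma_T$. Thus $\mathbb E[\bar b_t\mid Y_T]\ge2^{-k}\delta_0$, and (3) gives
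$$\mathbb Eb_t\ge8^{-k}\theta\delta_0^2/2.\tag{8}$$

*Suppose instead that a nonempty core exists with probability less than $\theta/2$.* Then with probability at least $\theta/2$ we have $V>\theta$ and no nonempty core. So $\mu_\emptyset=\sum_S\mathbb Ev_S^\emptyset\ge\theta^2/2$. For each $j$,
$$\sum_{S\ni j}\mathbb Ev_S^\emptyset\le\mathbb E\big[\mu_{\{j\}}\mathbf 1\{\{j\}\text{ is not a core}\}\big]\le s\le\tau\mu_\emptyset .$$
Apply Lemma 3 to $\pi_S=\mathbb Ev_S^\emptyset/\mu_\emptyset$. It gives disjoint groups with $\sum_{S\subseteq G_l}\mathbb Ev_S^\emptyset\ge\theta^2N^{-k}/4>s$. Lemma 4(ii) with $T=\emptyset$, followed by Lemma 2, gives $\mathbb P(|f|\le c\sqrt s)\le\alpha/2$. Since $\mathbb Eg\ge\alpha$,
$$\mathbb Eb_{c\sqrt s}\ge\alpha/2.\tag{9}$$

**Step 4: constants.** Recall that $\alpha\eta\le1/4$ and $N,1/\tau\le\alpha^{-C}$. All thresholds in (5), (7), (8) and (9) are at least $(\alpha\eta)^{Ce_{k-1}}$, and so are the right sides of (5), (8) and (9). The right side of (7) is at least $(\alpha\eta)^{CNe_{k-1}}$. Since $b_t$ decreases in $t$, we may take $e_k=CNe_{k-1}$ in case (a) and $e_k=Ce_{k-1}$ in case (b). ∎

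## D Proof of Theorem 1

We assume depth $L_k+k$ in case (a) and depth $2k$ in case (b). Then almost every restriction of $g$ obtained by fixing at most $k$ features satisfies the hypothesis of Proposition 1. The case $k=0$ of the theorem holds with constant $1/\alpha$, so let $k\ge1$.

The Hoeffding components $f_S$ of $f(X)$ vanish for $|S|>k$. Indeed, each is a conditional expectation of an alternating sum of $f$ over an $|S|$-dimensional cube, and that sum is zero. We may therefore take $\varphi_S=f_S$. Write $f^{=k}=\sum_{|S|=k}f_S$. The $2^k$ terms of $a_S$ are then orthogonal, so
$$\mathbb EV=2^{-k}\,\mathbb E(f^{=k})^2 .$$
We will bound $\mathbb EV$. Let $\delta=(\alpha\eta_0)^{e_k}$. For $s\in2^{\mathbb Z}$ put $t(s)=\delta\sqrt s/2$.

**Step 1: cores are visible in the logs.** Suppose $T$ is an $s$-core. Since $\mathbb E_\sigma F^2\ge V$, Lemma 4(ii) and (4) give $\mathbb P(|F|>\sqrt s/2\mid Y_T)\ge\eta_0$. The same bound then holds conditionally on some value of $\sigma_T$. Apply Proposition 1 to $2f/\sqrt s$ and $g$, with the features in $T$ fixed at $X_T^\sigma$. This gives
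$$\mathbb E[\bar b_{t(s)}\mid Y_T]\ge2^{-k}\delta.\tag{10}$$

**Step 2: few sets are minimally visible.** For $0\le i\le k$ let $\gamma_i=2^{-(k+1)(k-i)}2^{-k}\delta$. Call a set $T$ with $|T|\le k$ *$s$-visible* if $\mathbb E[\bar b_{t(s)}\mid Y_T]\ge\gamma_{|T|}$. Call it *$s$-minimal* if it is $s$-visible and none of its proper subsets is. Both events depend only on $Y_T$. By (10), every $s$-core is $s$-visible.

If $T\neq\emptyset$ is $s$-minimal, the Hoeffding component of $\bar b_{t(s)}$ at $T$ is at least
$$\gamma_{|T|}-2^k\gamma_{|T|-1}=\gamma_{|T|}/2\ge\gamma_0/2 .$$
If $\emptyset$ is $s$-minimal, the component is at least $\gamma_0$. By orthogonality,
$$\sum_T\mathbb P(T\text{ is }s\text{-minimal})\le4\gamma_0^{-2}\,\mathbb Eb_{t(s)}.\tag{11}$$

**Step 3: summing over scales.** Take $S$ with $a_S\ne0$. It is an $s$-core, hence $s$-visible, for all $s<a_S^2$. As $s\to\infty$ we have $\mathbb E[\bar b_{t(s)}\mid Y_T]\to0$ almost surely for every $T$. So there is a largest $s\in2^{\mathbb Z}$ for which some subset of $S$ is $s$-visible.

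For this $s$, choose an $s$-minimal $T\subseteq S$. No subset of $S$ is $2s$-visible, so none is a $2s$-core. In particular $T$ is not a $2s$-core, and $a_S^2=v_S^{T,2s}$, where $v_S^{T,2s}$ denotes $v_S^T$ formed at level $2s$. Therefore, almost surely,
$$V\le\sum_{s\in2^{\mathbb Z}}\sum_T\mathbf 1\{T\text{ is }s\text{-minimal and not a }2s\text{-core}\}\sum_{S\supseteq T}v_S^{T,2s}.$$
When $T$ is not a $2s$-core, the inner sum has conditional mean at most $2s$ given $Y_T$. With (11) this yields
$$\mathbb EV\le8\gamma_0^{-2}\sum_{s\in2^{\mathbb Z}}s\,\mathbb E\big[g\,\mathbf 1\{s<4f^2/\delta^2\}\big]\le64\,\gamma_0^{-2}\delta^{-2}\,\mathbb E[gf^2].$$
Thus $\mathbb E(f^{=k})^2\le B\,\mathbb E[gf^2]$ with $B=C\delta^{-4}$.

**Step 4: lower orders.** The function $f-f^{=k}$ has order $k-1$ and is orthogonal to $f^{=k}$. Since $g\le1$,
$$\mathbb E\big[g(f-f^{=k})^2\big]\le2(1+B)\,\mathbb E[gf^2].$$
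By induction, the inequality holds with $\Lambda_k=B+2(1+B)\Lambda_{k-1}$ and $\Lambda_0=1/\alpha$. In case (a), $B\le\exp(\alpha^{-C})$ and $L_k+k\le\alpha^{-C}$. In case (b), $B\le\alpha^{-C}$. Taking $A$ large enough completes the proof. ∎

## E Proof of Theorem 3

Let $g(x)$ be the indicator that the logging policy offers price $1$.

**Lemma 5 (Two-Point Bound).** *Let $f$ have order $k$, with $\mathbb E|f|>0$. For some deterministic target, the minimax risk is at least $c\,(\mathbb E|f|)^2/(n\,\mathbb E[gf^2])$ for all large $n$, where $c$ is an absolute constant. If $\mathbb E[gf^2]=0$, the minimax risk stays bounded away from zero.*

*Proof.* Replacing $f$ by $-f$ if needed, assume $\mathbb Ef_+\ge\mathbb E|f|/2$. Let the target offer price $1$ exactly when $f>0$. Compare $\Delta=0$ with $\Delta(x,p)=tf(x)\mathbf 1\{p=1\}$, where $t=(16n\,\mathbb E[gf^2])^{-1/2}$. Both are valid for large $n$.

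The Kullback–Leibler divergence of the second data distribution $\mathbb P_1$ from the first $\mathbb P_0$ is at most $4nt^2\mathbb E[gf^2]=1/4$. By Pinsker's inequality, $\min(\mathbb P_0,\mathbb P_1)$ has mass at least $1/2$. For any estimator, the two risks sum to at least $\frac12\int(\mathcal R_1-\mathcal R_0)^2\min(d\mathbb P_0,d\mathbb P_1)$. Here $\mathcal R_1-\mathcal R_0=\frac tn\sum_if_+(X^{(i)})$, which exceeds $t\,\mathbb Ef_+/2$ with probability tending to one. This proves the first claim.

If $\mathbb E[gf^2]=0$, use a small fixed $t$. Then $\mathbb P_0=\mathbb P_1$. ∎

*Proof of i).* Let $X$ be uniform on $\{\pm1\}^m$ with $m$ even. Take $f=\sum_jx_j$ and $g=\mathbf 1\{f=0\}$. By Stirling's formula, for large $m$ and $|S|\le\sqrt m$,
$$c_0/\sqrt m\le\mathbb E[g\mid X_S]\le1/2 .$$
Choose the largest even $m$ with $c_0/\sqrt m\ge\alpha$. Since $\mathbb E[gf^2]=0$, Lemma 5 applies. ∎

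*Proof of ii).* We build the example from Poisson counts and then pass to binary features. Throughout, $q$ is a large integer.

**Construction.** Let $\xi,\zeta\in\mathbb Z^q$, where each coordinate is the difference of two Poisson counts of mean $1/2$. We call these $4q$ counts *small*. Let $W$ be the difference of two Poisson counts of mean $q^{1.9}/2$. All counts are independent.

Call $u\in\mathbb Z^q$ *mild* if $\|u\|_1\le q^{0.6}$ and $\|u\|_\infty\le q^{0.05}$. Then $\|u\|_2^2\le q^{0.65}$. Choose a $q\times q$ sign matrix $M$ such that
$$\|M\|_{\rm op}\le C\sqrt q,\qquad|u^\top Mv|\le q\quad\text{for all mild }u,v .$$
A uniformly random sign matrix has both properties with probability tending to one. The first is standard. For the second, Hoeffding's inequality bounds the failure probability of one pair by $2\exp(-q^{0.7}/2)$, and there are at most $(2q+1)^{2q^{0.6}}$ pairs.

Put $f=\xi^\top M\zeta+W$. Let $\mathcal E$ be the event that at least one of the following occurs:

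- the small counts total more than $2q+q^{0.6}/2$;
- some small count exceeds $q^{0.05}$;
- $|W|>q/2$.

Poisson tail bounds give $\mathbb P(\mathcal E)<\exp(-q^{0.05})$ for large $q$. Let $\mathcal A=\{f=0\}\cup\mathcal E$.

**Claim.** After adding any fixed nonnegative integers to the counts, $\mathcal A$ has probability at least $c/q$.

The additions shift $(\xi,\zeta,W)$ by some $(u,v,w)$. Suppose the additions to the small counts total more than $q^{0.6}$, or one of them exceeds $q^{0.05}$, or $|w|>q$. Then $\mathcal E$ has probability at least $1/2$ by Chebyshev's inequality.

Otherwise $u$ and $v$ are mild, and the shifted function is
$$\xi^\top M\zeta+\big(u^\top M\zeta+\xi^\top Mv\big)+z+W,\qquad z=u^\top Mv+w,\quad|z|\le2q .$$
The term in parentheses has mean zero and variance at most $Cq^{1.65}$. So it exceeds $q^{0.95}$ in absolute value with probability at most $Cq^{-0.25}$.

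Put $h=M\zeta$. Its coordinates satisfy $\mathbb Eh_a^2=q$ and $\mathbb Eh_a^4\le4q^2$. By the Paley–Zygmund and Markov inequalities, with probability at least $1/32$ we have both $\|h\|_2^2\ge q^2/2$ and $\sum_ah_a^4\le128q^3$. On this event $\|h\|_2^2\le12q^2$ and $\|h\|_\infty/\|h\|_2\le Cq^{-1/4}$. The Berry–Esseen theorem for $\xi^\top h$, conditionally on $\zeta$, gives
$$\mathbb P\big(|\xi^\top M\zeta+z|\le q^{0.95}\big)\ge cq^{-0.05}-Cq^{-0.25}.$$

Hence, with probability at least $cq^{-0.05}$, the terms other than $W$ sum to an integer of absolute value at most $2q^{0.95}$. By the local limit theorem, the independent variable $W$ cancels any such integer with probability at least $cq^{-0.95}$. This proves the claim.

**Binary features.** Fix the depth $L$. Replace each count by a sum of $m_0$ i.i.d. Bernoulli features with the same total mean. Then $f$ has order two.

Conditioning on at most $L$ features removes at most $L$ trials and adds a fixed vector to the counts. Up to symmetry, the number of such conditionings is bounded independently of $m_0$. For each of them, the law of the counts converges in total variation to a shifted Poisson law as $m_0\to\infty$. So for large $m_0$, the event $\mathcal A$ has conditional probability at least $c/(2q)$ under all of them, and still $\mathbb P(\mathcal E)\le\exp(-q^{0.05})$.

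Add $L+1$ independent fair bits. Let $g=1$ when $\mathcal A$ occurs and these bits have even parity, and $g=0$ otherwise. Then
$$c/(4q)\le\mathbb E[g\mid X_S]\le1/2\qquad\text{for all }|S|\le L .$$
So both prices have marginal overlap of level $\alpha$ if we take $q=\lfloor c/(4\alpha)\rfloor$.

Finally, $\mathbb E|f|\ge\mathbb E|W|\ge1$ by Jensen's inequality, while
$$\mathbb E[gf^2]\le\mathbb E[\mathbf 1_{\mathcal E}f^2]\le\big(\mathbb Ef^4\cdot\mathbb P(\mathcal E)\big)^{1/2}\le q^C\exp(-q^{0.05}/2).$$
Since $1/25<0.05$, Lemma 5 gives the result for small $\alpha$. ∎

*Proof of iii).* Let $X$ be uniform on $\{\pm1\}^m$ and let $T=m^{-1/2}\sum_jX_j$. Take $g=\mathbf 1\{|T|\le3\alpha\}$ and $f=T^k$, which has order $k$.

For $\alpha\le1/10$, the intervals $[-3\alpha,3\alpha]$ and $(3\alpha,\infty)$ both have standard normal mass at least $2\alpha$. By Remark 2, both prices have stable overlap of level $\alpha$ and the prescribed depth once $m$ is large. For large $m$ we also have $\mathbb E|f|\ge c$ and
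$$\mathbb E[gf^2]\le(3\alpha)^{2k}\,\mathbb Eg\le(3\alpha)^{2k+1}.$$
Lemma 5 completes the proof. ∎
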